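# Minimax estimation of occupation probabilities for coarsened multistate processes with many states

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of states $K$ limits the estimation of occupation probabilities under baseline exposure and history-dependent right-censoring. Suppose that the current state is sufficient for predicting the outcome, while the transition and censoring hazards may depend on the whole past. If every individual has probability at least $\delta$ of complete follow-up, the minimax error from $n$ individuals is $n^{-1/2}+(K/n)^{\delta}$, up to logarithmic factors, for $(\log n)^3\le K\le n$. For Markov processes the second term improves to $K/n$. The Aalen–Johansen estimator is far from optimal: its error can exceed $n^{-1/2}$ by a factor exponential in $K$. The optimal rate is attained by passing the weight of a censored individual to others who share both its state and its accumulated weight. This estimator is doubly robust and locally efficient, and it comes with a finite-sample confidence interval.

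## 1. Introduction

Multistate models grow quickly. A model recording the presence of $d$ chronic conditions has $2^d$ states, and adding a discretised marker or a count of earlier episodes multiplies that number again. The parameter of interest usually remains simple. It is an *occupation probability*, the probability of being in a given state at a given time under a given exposure. The classical theory keeps the state space fixed as the sample grows, both for Markov processes (Aalen and Johansen, 1978) and for non-Markov processes (Datta and Satten, 2001, 2002).

Maltzahn, Lukáts and Røysland (2026) derived the efficient influence function of an occupation probability when the process is non-Markov and censoring may depend on the whole observed past. Their discussion makes two observations about large models. A model with $K$ states can have $K^2-K$ transitions, so it is attractive to model conditional occupation probabilities instead of hazards. Moreover, the history must be reduced in dimension before estimation is feasible. They do not quantify what these choices cost. Their estimator of the conditional occupation probability relies on estimated censoring weights, and their asymptotic result assumes a bound on a remainder term.

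In this paper we determine the cost. Suppose that the conditional occupation probability depends on the history only through the current state, and that the probability of complete follow-up is at least $\delta$. Under a bound on the integrated censoring hazard in each state, we show that the minimax error is

$$n^{-1/2}+(K/n)^{\delta} \tag{1}$$

up to logarithmic factors. The positivity constant thus sets the exponent, however light the censoring. If the transition hazards also depend only on the current state, the second term improves to $K/n$. The natural estimator in this model is the Aalen–Johansen estimator, and we show that it can converge more slowly than any prescribed power of $n$ with only $O(\log n)$ states. The estimator that attains (1) is new. It modifies the redistribution-to-the-right algorithm of Efron (1967), and its marker-based version by Malani (1995), by stratifying on the weights themselves.

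The closest earlier result concerns a single time point. For baseline exposure with $K$ confounder strata, Zeng et al. (2024) show that standard estimators have error $n^{-1/2}+K/n$ and that this is optimal up to a logarithm. In reinforcement learning, Jia et al. (2024) show that aggregating states can make policy evaluation exponentially hard for every estimator, under a coverage condition on one time point at a time. Under positivity for whole paths, we find that the exponential cost is a defect of the standard estimator and can be removed. Li and Jiang (2026) bound the error of recursively computed balancing weights in terms of the norms of those weights. Our confidence interval is of this type, and our main task is to control the weights from positivity alone. Mao (2026) relates the Aalen–Johansen estimator to augmented weighting.

Section 2 describes the data and the models. Section 3 defines the estimator and states its properties. Section 4 gives the lower bound and the comparisons with Markov processes and the Aalen–Johansen estimator. Section 5 discusses the results, and all proofs are in the appendices.

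## 2. Coarsened multistate processes with many states

### 2.1. Data, target and coarsening assumptions

We use the data structure of Maltzahn et al. (2026). Fix an exposure level $a$, a horizon $t_0$ and a state $j$. Let $Z$ be the càdlàg multistate process under exposure $a$. Let $\mathcal F_t$ be the history of $Z$ and of the covariates up to time $t$, including the baseline variables $W$. The target is

$$\psi=E(H),\qquad H=1\{Z(t_0)=j\}.$$

We assume consistency, and that the exposure $A$ is independent of the counterfactual data and censoring time given $W$. We also assume coarsening at random: given the full data, the censoring time has a hazard $\lambda_t$ that depends only on the history up to $t$ and vanishes after absorption. Write $\pi=\operatorname{pr}(A=a\mid W)$ and $Q=E(H\mid W)$. Let $\eta_t=E(H\mid\mathcal F_t)$ be the càdlàg conditional occupation probability.

It is convenient to treat exposure as a first phase of censoring. Extend the time axis to $[-1,t_0]$, with $\mathcal F_t=\sigma(W)$ for $t<0$. An individual with $A\ne a$ is given a censoring time drawn uniformly from $(-1,0)$. For $t<0$ we then have

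$$\eta_t=Q,\qquad \lambda_t=\frac{1-\pi}{1-(1-\pi)(t+1)}\le\frac1\pi .$$

Let $C$ be the resulting censoring time, and put $Y_t=1\{C>t\}$ and $\Lambda_t=\int_{-1}^t\lambda_u\,du$. Integration by parts turns the efficient influence function of Maltzahn et al. (2026) into

$$IF=Q-\psi+\int_{[0,t_0]}Y_{t-}\,e^{\Lambda_t}\,d\eta_t .$$

We observe $n\ge3$ independent individuals.

### 2.2. Statistical models under a reduced history

Let $S_t$ be a càdlàg summary of the history with values in $\{1,\dots,K\}$. Its initial value is a function of $W$, and $S_t=S_0$ for $t<0$. The leading example is $S=Z$. The reduction to $S$ can be justified in three ways, each required on $[-1,t_0]$.

- **(O)** For almost every $t$, $\eta_t$ is a function of $(t,S_t)$.
- **(G)** For almost every $t$, $\lambda_t$ is a function of $(t,S_t)$.
- **(M)** $S$ is Markov with respect to $\mathcal F_t$, and $H$ is a function of $S_{t_0}$.

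Condition (M) implies (O). Under (O) alone, the transition hazards may depend on the whole past, and so may censoring.

To measure departures from these conditions, let $o_t(s)$ be the product of the essential oscillations, supremum minus infimum, of $\eta_t$ and $\lambda_t$ on $\{S_t=s\}$. We take $0\cdot\infty=0$, and define

$$\beta=\int_{-1}^{t_0}\max_s o_t(s)\,dt .$$

Then $\beta=0$ under (O) and under (G). It also vanishes if one of the two quantities is constant at each time and in each state, the choice being free to vary. This is a state-wise form of sequential double robustness (Luedtke et al., 2017).

Rates are stated under two further conditions, with fixed $\pi_*>0$, $\delta\in(0,1)$ and $B<\infty$.

- **(P)** Positivity: $\pi\ge\pi_*$ and $\exp(-\int_0^{t_0}\lambda_t\,dt)\ge\delta$ almost surely.
- **(E)** Envelope: for $t\ge 0$, $\lambda_t\le\bar\lambda(t,S_t)$ for a deterministic function with $\int_0^{t_0}\bar\lambda(t,s)\,dt\le B$ for every $s$.

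The envelope is unknown. It allows a state to have a short period of intense censoring, for instance around a scheduled visit. We write $\lesssim$ and $\gtrsim$ for inequalities up to constants depending only on $(\delta,\pi_*,B)$.

## 3. An estimator of occupation probabilities

### 3.1. The proposed estimator

Let $m=\lceil\log n\rceil$ and $r=1+1/m$. Every individual starts with weight one. At any time, two uncensored individuals belong to the same *class* if they have the same value of $S_t$ and the same weight. When an individual with weight $w$ is censored, proceed as follows.

1. If at least $m$ others remain in its class, choose $m$ of them uniformly at random and add $w/m$ to the weight of each.
2. Otherwise, declare the weight $w$ lost.

A recipient's weight is multiplied by $r$, so all weights are powers of $r$. Let $w_i$ be the weight of individual $i$ at censoring, or at $t_0$ if it is uncensored. Define

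$$\hat\psi=\frac1n\sum_{i=1}^nY_{i,t_0}w_iH_i,\qquad \hat b=1-\frac1n\sum_{i=1}^nY_{i,t_0}w_i,\qquad V=\sum_{i=1}^nw_i^2 .$$

Here $\hat b$ is the fraction of the total weight that was lost. The algorithm uses none of $\delta$, $\pi_*$ and $B$, and the same weights serve every target state $j$.

### 3.2. Properties of the estimator

#### *Robustness*

The first result needs neither (P) nor (E).

**Theorem 1.** *For $\alpha\in(0,1)$, let*

$$\hat\rho=\frac1n\left[(V+n)\log\frac{9(1+V/n)}{\alpha^2}\right]^{1/2}.$$

*For every law, with probability at least $1-\alpha$,*

$$\hat\psi-\hat\rho-\beta\ \le\ \psi\ \le\ \hat\psi+\hat b+\hat\rho+\beta .$$

*In particular, $[\hat\psi-\hat\rho,\ \hat\psi+\hat b+\hat\rho]$ is a confidence interval of level $1-\alpha$ whenever $\beta=0$, for every $n$ and $K$.*

The quantity $\beta$ plays the role of a second-order remainder. It is a product of two errors, and it contains no integral against an estimated hazard.

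#### *Convergence rates and efficiency*

**Theorem 2.** *Assume (P) and (E).*

*(i) For every $K$,*

$$E|\hat\psi-\psi|\lesssim\beta+n^{-1/2}+(K/n)^{\delta}(\log n)^2 .$$

*(ii) If (G) holds, or if $\lambda_t\le B/t_0$ for all $t\ge 0$, then*

$$E|\hat\psi-\psi|\lesssim\beta+n^{-1/2}+(K/n)(\log n)^2 .$$

*(iii) If both (O) and (G) hold and $K(\log n)^2=o(n^{1/2})$, then, uniformly over such laws,*

$$E\Big|\hat\psi-\psi-\frac1n\sum_{i=1}^n IF_i\Big|=o(n^{-1/2}).$$

*The bounds in (i) and (ii), without $\beta$, also hold for the expected length of the confidence interval, with constants depending on $\alpha$.*

The exponent in (i) involves the censoring constant $\delta$ but not $\pi_*$. It arises from a moment bound. Weight passes only between individuals of equal weight, and an individual who has become heavy still completes follow-up with probability at least $\delta$. These two facts give the weights moments up to order $1/(1-\delta)$. The argument is of the kind used for reverse Hölder inequalities in martingale theory (Kazamaki, 1994).

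## 4. Limits of estimation

### 4.1. The minimax rate

Let $\mathcal P(K)$ be the set of laws with at most $K$ states that satisfy (O), (P) and (E) with $S=Z$.

**Theorem 3.** *Let $B\ge\log(1/\delta)$. For all sufficiently large $n$ and all $K\ge(\log n)^3$,*

$$\inf_{\tilde\psi}\ \sup_{\mathcal P(K)}E|\tilde\psi-\psi|\gtrsim n^{-1/2}+\frac{\min(K/n,1)^{\delta}}{(\log n)^6},$$

*where the infimum is over all estimators, including randomised ones.*

Theorems 2 and 3 together establish (1). Up to logarithms, accuracy $\varepsilon$ requires $\varepsilon^{-2}+K\varepsilon^{-1/\delta}$ individuals. For $\delta>1/2$, estimation at the rate $n^{-1/2}$ is possible up to about $K=n^{1-1/(2\delta)}$ states, and not beyond.

In the laws used for the proof, $\eta_t$ depends on the state alone, so it is described by $K$ numbers. The proof hides the censoring mechanism in a rich covariate, in the spirit of Robins and Ritov (1997) and Jia et al. (2024). It combines this with moment matching (Lepski et al., 1999; Wu and Yang, 2019).

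### 4.2. Markov processes

The exponent $\delta$ is caused by leaving the transition hazards unrestricted. History-dependent censoring alone does not produce it.

**Proposition 1.** *Under (M), (P) and (E), the Aalen–Johansen estimator with individual weights capped at $8/(\pi_*\delta)$ satisfies $E|\tilde\psi-\psi|\lesssim n^{-1/2}+K/n$.*

The capped estimator is defined in Appendix D.

### 4.3. The Aalen–Johansen estimator

Under (O), it is natural to regress backwards in time on the current state. This gives the Aalen–Johansen estimator $\hat\psi_{AJ}$, which multiplies the matrices of observed transition proportions. It can fail even when (G) holds as well.

**Theorem 4.** *Let $B\ge\log(1/\delta)$ and $\gamma\in(0,1/2)$. There are positive constants $K_0,c_1,c_2$, depending only on $\delta$ and $\gamma$, with the following property. For every integer $J\ge1$ there is a law in $\mathcal P(K_0+J)$ that satisfies (G) and for which*

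$$E|\hat\psi_{AJ}-\psi|\ge c_1\,\delta^{-(1/2-\gamma)J}\,n^{-1/2}\qquad\text{for all }n\ge c_2\delta^{-J}.$$

*Consequently, with $O(\log n)$ states, the worst-case error of $\hat\psi_{AJ}$ is at least a constant times $n^{-\gamma}$.*

At the same laws, Theorem 2(ii) bounds the error of $\hat\psi$ by a constant times $n^{-1/2}+K(\log n)^2/n$. The constant does not depend on $J$.

The construction works like a cross-flow heat exchanger. The Aalen–Johansen estimator averages the weights of individuals who share a state. Repeated averaging moves almost all the weight of one group to a fresh group, which is then censored in its turn. Each individual faces censoring only once, but the weight faces it $J$ times.

## 5. Discussion

### 5.1. Modelling hazards or occupation probabilities

The number of transitions, $K^2-K$, appears in none of the rates. What matters is which quantity is assumed to respect the reduced history. Up to logarithms, the errors are as follows.

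| Depends only on time and current state | Attainable error | Largest $K$ with a guaranteed $n^{-1/2}$ rate |
|---|---|---|
| Transition hazards | $n^{-1/2}+K/n$ | $n^{1/2}$ |
| Censoring hazard and propensity score | $n^{-1/2}+K/n$ | $n^{1/2}$ |
| Conditional occupation probability | $n^{-1/2}+(K/n)^\delta$ | $n^{1-1/(2\delta)}$, if $\delta>1/2$ |

The first two rows match the rate for exposure alone (Zeng et al., 2024). The third is sharp by Theorem 3. For example, if nobody has more than a 25% risk of censoring, modelling only the occupation probability lowers the admissible number of states from about $n^{1/2}$ to about $n^{1/3}$.

### 5.2. Scope of the results

Theorem 2(ii) shows that the exponent $\delta$ disappears when the censoring hazard is bounded by a fixed constant. The constant in that proof is exponential in $B$. On a fixed time interval, the laws in Theorem 3 have censoring hazards of order only $(\log n)^2$, so a modest concentration of censoring in time is enough to produce the slower rate.

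We have not closed the logarithmic gap between the bounds, and Theorem 3 does not cover $K<(\log n)^3$. Our estimator avoids the remainder condition of Maltzahn et al. (2026) for finite summaries. It does not verify that condition for general nuisance estimators.

## Appendix A. Robustness

**Preliminaries.** Let $\mathcal G_t$ be generated by the full histories of all individuals up to $t$, together with the censorings and random choices made by then. We may write $C_i=\inf\{t:\Lambda_{i,t}\ge E_i\}$, where the $E_i$ are standard exponential and independent of each other and of the full data. This gives three facts.

- Every product of distinct $\eta_i$ is a $\mathcal G$-martingale.
- Individual $i$ is censored with $\mathcal G$-intensity $Y_{i,t-}\lambda_{i,t}$.
- Almost surely, the censoring times are distinct and differ from all jump times of the $\eta_i$ and $S_i$.

Write $w_{i,t}$ for the weight at time $t$, frozen after censoring, and $V_t=\sum_iw_{i,t}^2$. The uncensored weights sum to at most $n$, so $w_{i,t}\le n$.

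**Proof of Theorem 1.** Assume $\beta<\infty$, and define

$$T_t=\sum_iY_{i,t}w_{i,t}\eta_{i,t}+\sum_{i:\text{ weight lost by }t}w_i\,\eta_{i,C_i}.$$

Since $\eta_{i,t_0}=H_i$,

$$n\hat\psi\le T_{t_0}\le n(\hat\psi+\hat b). \tag{A1}$$

Let $\phi(x,z)=\log(1-z+ze^x)-xz$ for $z\in[0,1]$. This function and its first $x$-derivative vanish at $x=0$, and its second $x$-derivative lies in $[0,1/4]$. Hence

$$0\le\phi(x,z)\le x^2/8,\qquad \phi(rx,z)-\phi(x,z)\le(r^2-1)x^2/8 .$$

For real $\theta$, consider the bounded process

$$\Psi_t=\exp\Big\{\theta T_t+\sum_iY_{i,t}\,\phi(\theta w_{i,t},\eta_{i,t})-\theta^2V_t/2\Big\}.$$

Between censoring times, $\Psi$ is a constant multiple of the product of $1-\eta_{i,t}+\eta_{i,t}e^{\theta w_{i,t}}$ over the uncensored individuals. It therefore evolves as a martingale there. When a weight is lost, $\Psi$ does not increase.

Now consider a transfer in a class with $N>m$ members and weight $w$. The jump $\Delta T$ is $w$ times the difference between the recipients' mean value of $\eta$ and the censored individual's value. Thus $|\Delta T|\le w$. Also $\Delta V=m(r^2-1)w^2\ge2w^2$, and the sum of the $\phi$ terms rises by at most $\theta^2\Delta V/8$. So $\Psi$ is multiplied by at most

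$$\exp(\theta\,\Delta T-3\theta^2w^2/4).$$

Let $\lambda_+$ be the total hazard of the class, and let $\mu$ be the mean of $\Delta T$ given that a censoring occurs in it. Writing bars for class averages,

$$\lambda_+\mu=-\frac{wN}{N-1}\sum_{i\in\text{class}}(\lambda_i-\bar\lambda)(\eta_i-\bar\eta).$$

A covariance is at most one quarter of the product of the ranges. Therefore $\lambda_+|\mu|\le Nw\max_so_t(s)/2$.

By Hoeffding's lemma, the multiplier has mean at most $\exp(\theta\mu-\theta^2w^2/4)$. This exponent is at most one, because $|\mu|\le w$. The mean is therefore at most $1+2|\theta\mu|$. Summing over classes and using $\sum Nw\le n$, the jumps of $\Psi$ at censoring times have compensator density at most $|\theta|\,n\max_so_t(s)\,\Psi_{t-}$. Gronwall's inequality gives

$$E\Psi_{t_0}\le e^{|\theta|n\beta}E\Psi_{-1}.$$

We have $E\Psi_{-1}=(1-\psi+\psi e^\theta)^ne^{-n\theta^2/2}\le e^{n\theta\psi}$, and the $\phi$ terms vanish at $t_0$. Put $D=(|T_{t_0}-n\psi|-n\beta)_+$. Applying the bound with $\theta$ and $-\theta$, and treating $D=0$ separately, yields

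$$E\exp(\theta D-\theta^2V/2)\le3\qquad\text{for all real }\theta .$$

Following de la Peña et al. (2004), integrate over $\theta\sim N(0,1/n)$ to obtain

$$E\,\Xi\le3,\qquad \Xi=(1+V/n)^{-1/2}\exp\Big\{\frac{D^2}{2(V+n)}\Big\}. \tag{A2}$$

By Markov's inequality, $D\le n\hat\rho$ with probability at least $1-\alpha$. The theorem now follows from (A1). ∎

## Appendix B. Convergence rates and efficiency

We may assume that $n$ is large, since $|\hat\psi-\psi|\le1$. Set $\bar\lambda=1/\pi_*$ on $[-1,0)$, so that each state's envelope integrates to at most $B'=B+1/\pi_*$. Define

$$p=\frac1{1-\delta},\qquad \kappa_q=m(r^q-1),\qquad M_q(t)=E\sum_iw_{i,t}^q,\qquad M_q=M_q(t_0).$$

### B.1. Moments of the weights

**Lemma 1.** *Under (P), the following hold.*

*(a) $M_p\lesssim nm$.*

*(b) If $\delta>1/2$, then $M_2\lesssim n$.*

*(c) Under either condition of Theorem 2(ii), there is $y_0\lesssim1$ such that $M_q\le ny_0^q$ for $1\le q\le m$.*

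*Proof.* A transfer from an individual of weight $w$ raises $\sum_iw_{i,t}^q$ by exactly $\kappa_qw^q$. Hence

$$M_q(t)-M_q(u)\le\kappa_q\,E\sum_iw_i^q\,1\{u<C_i\le t\}. \tag{B1}$$

On $[-1,0)$ the hazard is at most $1/\pi_*$. Gronwall's inequality then gives $M_q(0)\le n\exp(\kappa_q/\pi_*)$.

For $t\ge0$ we use positivity. The process $Y_{i,t}e^{\Lambda_{i,t}}$ is a bounded martingale. By optional stopping and (P), an individual who is uncensored at a stopping time $\sigma\ge0$ has conditional probability at least $\delta$ of remaining so. Take $\sigma$ to be the first time $t\ge0$ at which $w_{i,t}^q>y$. Weights never decrease, and they change only while the individual is uncensored. Therefore

$$\operatorname{pr}(w_i^q>y,\ 0<C_i\le t_0)\le(1-\delta)\operatorname{pr}(w_i^q>y).$$

Integrating over $y$ and substituting in (B1) gives

$$\{1-(1-\delta)\kappa_q\}\,M_q\le n\exp(\kappa_q/\pi_*). \tag{B2}$$

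Since $\kappa_2=2+1/m$, this proves (b).

For (a), take $q=pe^{-(p+1)/m}$, which exceeds one for large $n$. Then $\kappa_q\le qe^{p/m}$, so $(1-\delta)\kappa_q\le e^{-1/m}$. By (B2), $M_q\lesssim nm$. Moreover $p-q\le p(p+1)/m$ and $w_i\le n\le e^m$, so $w_i^p\le e^{p(p+1)}w_i^q$.

For (c), note that $\kappa_q\le2q$ when $q\le m$. If $\lambda_t\le B/t_0$ for $t\ge 0$, then (B1) and Gronwall's inequality give $M_q\le ne^{2qB'}$. Under (G), all members of a class have the same hazard. An uncensored individual in a class of size $N>m$ therefore receives weight with intensity

$$(N-1)\lambda_{i,t}\cdot\frac m{N-1}=m\lambda_{i,t}. \tag{B3}$$

In a smaller class the intensity is zero. Thus $w_{i,t}^q\exp(-\kappa_q\Lambda_{i,t})$ is a supermartingale. Since $\exp(\Lambda_{i,t_0})\le1/(\pi_*\delta)$, we obtain $M_q\le n(\pi_*\delta)^{-2q}$. ∎

### B.2. Proof of Theorem 2(i) and (ii)

A class with summary $s$ and weight $r^k$ loses weight only when it has at most $m$ members. It does so at rate at most $mr^k\bar\lambda(t,s)$. The powers $r^k\le y$ sum to at most $(m+1)y$. Lost weights larger than $y$ are bounded using $w\le y^{1-q}w^q$. For all $y>0$ and $q\ge1$, this gives

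$$nE\hat b\le m(m+1)KB'y+y^{1-q}M_q .$$

Take $q=p$ and $y=(n/K)^{1/p}$. Since $1-1/p=\delta$, Lemma 1(a) gives

$$E\hat b\lesssim m^2(K/n)^\delta .$$

In case (ii), take $q=m$ and $y=ey_0$ instead. Then $y^{1-m}M_m\le y$, so $E\hat b\lesssim m^2K/n$.

By (A1), $|\hat\psi-\psi|\le\hat b+\beta+D/n$. It remains to bound the last term.

Suppose first that $EV\lesssim n$. By Lemma 1, this holds in case (ii) and whenever $\delta>1/2$. From (A2), $D^2=(V+n)\log\{(1+V/n)\Xi^2\}$. The Cauchy–Schwarz and Jensen inequalities give

$$ED\le\{E(V+n)\}^{1/2}\,[\log\{9(1+EV/n)\}]^{1/2}\lesssim n^{1/2}.$$

The same inequalities bound $E\hat\rho$ by a constant times $n^{-1/2}$.

Suppose next that $\delta\le1/2$, so that $p\le2$. Then $V^{1/2}\le(\sum_iw_i^p)^{1/p}$, and hence $EV^{1/2}\lesssim(nm)^{1-\delta}$. Since $n\le V\le n^3$, for $\alpha\ge1/n$ we have

$$E\hat\rho\lesssim n^{-1}m^{1/2}EV^{1/2}\lesssim m^2n^{-\delta}.$$

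Applying Theorem 1 with $\alpha=1/n$ completes the bound on $E|\hat\psi-\psi|$. The bounds on $E\hat b$ and $E\hat\rho$ also give the statement about the interval. ∎

### B.3. Proof of Theorem 2(iii)

Under (O), transfers leave $T$ unchanged. Therefore

$$T_{t_0}-n\psi-\sum_iIF_i=\sum_i\int\xi_{i,t}\,d\eta_{i,t},\qquad \xi_{i,t}=Y_{i,t-}\big(w_{i,t-}-e^{\Lambda_{i,t}}\big).$$

The integrals are orthogonal martingales. By Burkholder's inequality, the quadratic variation of $\eta_i$ has bounded second moment. The right-hand side thus has second moment $\lesssim n(E\sup_t\xi_{1,t}^4)^{1/2}$.

We already know that $E\hat b=o(n^{-1/2})$. By (A1), it therefore suffices to show that $E\sup_t\xi_{1,t}^4\to0$. Lemma 1(c) bounds the eighth moment of $\sup_t|\xi_{1,t}|$, so convergence in probability is enough.

Write $w_{1,t}=r^{k_t}$. By (B3), the process

$$\frac{k_t}m-\int_{-1}^tY_{1,u}\lambda_{1,u}\,1\{\text{class size}>m\}\,du$$

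is a martingale with variance $O(1/m)$. The corresponding integral over times with class size at most $m$ has expectation equal to the probability that the weight of individual 1 is lost. By symmetry, and because all weights are at least one, this probability is at most $E\hat b$.

Hence $k_t/m-\Lambda_{1,t}\to0$ in probability, uniformly over the times before censoring. Since $m\log r\to1$ and $\Lambda_{1,t}$ is bounded, the claim follows. ∎

## Appendix C. The minimax lower bound

The term $n^{-1/2}$ is the usual bound for an uncensored Bernoulli outcome. For the second term, take $\pi=1$ and set

$$R=\Big\lfloor\frac{\min(K,n)}{2(\log n)^2}\Big\rfloor,\qquad \epsilon=\frac1{\log n},\qquad J=\Big\lceil\frac{\log(n/R)}\epsilon\Big\rceil,\qquad N=\lceil\log R\rceil+2 .$$

Then $R\to\infty$, and $R(J+2)+2\le K$ for large $n$.

Let $\omega=\epsilon\delta/(1-\epsilon)$. Define $\ell_0<\dots<\ell_J=1$ by $\ell_k/(1+\ell_k)=(1+\omega)^{k-J}/2$. Direct calculation gives

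$$(1-\omega\ell_{k-1})\,\ell_k=(1+\omega)\,\ell_{k-1},\qquad (1-\epsilon)^J\le R/n,\qquad \ell_0\ge\tfrac12e^{-\omega J}\gtrsim(R/n)^\delta . \tag{C1}$$

The last bound uses $\omega J\le\delta\log(n/R)+O(1)$.

### C.1. The family of laws

Rescale time so that $t_0=J+2$. There are two absorbing states, one of which is the target. There are also $R$ chains of transient states $(c,1),\dots,(c,J+2)$, for $c=1,\dots,R$. An individual starts in $(c,1)$, with $c$ uniform.

Each individual has an independent baseline covariate $W_1$, uniform on $\{1,\dots,n^3\}$. Its type is $U=f(W_1)\in\{1,\dots,J+1\}$, where $f$ is a parameter of the law. Each chain has a further parameter $x_c\in[N^{-2},1]$, which determines

$$u_c=\delta x_c+\frac{1-\delta}{N^2},\qquad g_c=\frac{\delta x_c}{u_c},\qquad v_c=\frac1{4N^2x_c},\qquad \theta_c=u_cv_c .$$

Note that $u_c\le x_c\le 1$, $\delta\le g_c\le1$ and $0\le\theta_c\le N^{-2}/4$.

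We say that an individual is *absorbed with mean* $z$ if it enters the target state with probability $z$ and the other absorbing state otherwise. Censoring within a time interval always occurs at a uniformly distributed time. An individual in $(c,k)$ at time $k-1$ evolves as follows.

- If $k\le J$ and $U=k$, it is censored in $(k-1,k)$ with probability $1-\delta$. At time $k$ it is absorbed with mean $1/2+\theta_c\ell_{k-1}$.
- If $k\le J$ and $U>k$, it faces no censoring. At time $k$, with probability $\omega\ell_{k-1}$, it is absorbed with mean $1/2-\theta_c$. Otherwise it moves to $(c,k+1)$.
- If $k=J+1$, it faces no censoring. At time $J+1$ it moves to $(c,J+2)$ with probability $u_c$. Otherwise it is absorbed with mean $1/2$.
- If $k=J+2$, it is censored in $(J+1,J+2)$ with probability $1-g_c$. At time $J+2$ it is absorbed with mean $1/2+v_c$.

Each individual faces censoring in at most one interval, and so does each state. The censoring probability there is at most $1-\delta$. Thus (P) and (E) hold.

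We claim that $\eta=1/2+\theta_c\ell_{k-1}$ in state $(c,k)$ for $k\le J+1$, whatever the type. For $k=J+1$ this is the definition of $\theta_c$, and for $U=k\le J$ it is immediate. For $U>k$ it follows by backward induction, because (C1) gives $(1-\omega\ell_{k-1})\ell_k-\omega\ell_{k-1}=\ell_{k-1}$. In state $(c,J+2)$ we have $\eta=1/2+v_c$. Hence (O) holds, and

$$\psi=\frac12+\frac{\ell_0}R\sum_{c=1}^R\theta_c,\qquad \theta_c=\frac1{4N^2}\Big(\delta+\frac{1-\delta}{N^2x_c}\Big). \tag{C2}$$

### C.2. Two priors

Under both priors, the values of $f$ are independent. They satisfy $\operatorname{pr}\{f(w)\ge k\}=(1-\epsilon)^{k-1}$ for $k\le J+1$.

The $x_c$ are independent of $f$ and of each other, and have the form $x_c=i^2/N^2$ with $1\le i\le N$. The mass of $i$ is proportional to $i^2\binom{2N}{N+i}$. The first prior uses the odd values of $i$, and the second uses the even values.

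For every polynomial $P$ of degree less than $2N$,

$$\sum_{i=-N}^N(-1)^i\binom{2N}{N+i}P(i)=0 .$$

Taking $P(i)=i^2$ shows that the two normalising constants are equal. The binomial variance formula gives their common value $N4^N/8$. Taking $P(i)=i^{2l+2}$ shows that the moments of $x_c$ agree for orders $l\le N-2$. Taking $P=1$ shows that the two means of $i^{-2}=1/(N^2x_c)$ differ by

$$\frac{\frac12\binom{2N}N}{N4^N/8}\ge2N^{-3/2}.$$

By (C2), the two prior means of $\psi$ differ by at least

$$d=(1-\delta)\,\ell_0\,N^{-7/2}/2 .$$

The prior standard deviation of $\psi$ is at most $\ell_0N^{-2}R^{-1/2}$. This is $o(d)$, because $N^3/R\to0$. Under each prior, $\psi$ therefore lies within $d/4$ of its mean with probability tending to one.

### C.3. Indistinguishability

With probability at least $1-1/n$, the $n$ values of $W_1$ are distinct. Condition on such values. Under either prior, the types are then independent, and independent of the $x_c$.

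Consider an uncensored individual who is in $(c,k)$ at time $k-1$, with $k\le J$. Its path so far is equally likely under every type $U\ge k$. So it has $U=k$ with conditional probability $\epsilon$. Since $(1-\epsilon)\omega=\epsilon\delta$, the probability that it is seen to enter the target state at time $k$ is

$$\epsilon\delta\Big(\frac12+\theta_c\ell_{k-1}\Big)+(1-\epsilon)\,\omega\ell_{k-1}\Big(\frac12-\theta_c\Big)=\frac{\epsilon\delta(1+\ell_{k-1})}2 .$$

The other absorbing state has the same probability. The probabilities of being censored and of moving on do not involve $\theta_c$ either. Thus the law of the observed data up to time $J$ does not depend on $x_1,\dots,x_R$.

Let $n_c$ be the number of individuals who reach $(c,J+1)$. By (C1), each individual does so with probability at most $1/n$. Hence

$$\operatorname{pr}\Big(\max_cn_c\ge N-1\Big)\le\frac R{(N-1)!}\to0 .$$

The remaining data of an individual in $(c,J+1)$ fall into five categories. Absorption in either state at time $J+1$ has probability $(1-u_c)/2$. Censoring, at a uniform time, has probability $u_c(1-g_c)=(1-\delta)/N^2$. Observed absorption in the two states at time $J+2$ has probabilities

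$$u_cg_c\Big(\frac12\pm v_c\Big)=\frac{\delta x_c}2\pm\frac\delta{4N^2}.$$

All five probabilities are affine in $x_c$. The likelihood of chain $c$ is therefore a polynomial in $x_c$ of degree at most $n_c$. If $n_c\le N-2$, it has the same mean under both priors. The chains are independent, so the two mixture laws of the sample have total variation distance $o(1)$.

An estimator that is within $d/4$ of $\psi$ identifies the prior, except with probability $o(1)$. No test can do this with total error below $1-o(1)$. So under one of the priors, every estimator errs by at least $d/4$ with probability $1/2-o(1)$. Finally,

$$d\gtrsim(R/n)^\delta(\log n)^{-7/2}\gtrsim\min(K/n,1)^\delta(\log n)^{-6}.\qquad∎$$

## Appendix D. Markov processes

Put $\delta'=\pi_*\delta$ and $v_*=8/\delta'$. Start with weights $v_i=1$. After every transition of $S$, average the weights of the uncensored individuals within each state. When an individual is censored, share its weight equally among the others in its state, and discard any excess above $v_*$. If there are no others, discard all of it. Let $\tilde\psi=n^{-1}\sum_iY_{i,t_0}v_{i,t_0}H_i$.

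**Proof of Proposition 1.** Fix a time $t$ and a state $s$. Let $h_{i,u}=\operatorname{pr}(S_{i,t}=s\mid\mathcal F_{i,u})$ for $u\le t$, and let $\mu=n\operatorname{pr}(S_t=s)$. By (M) and right-continuity, individuals in the same state have the same value of $h$ at all times.

Let $\Sigma_u$ be $\sum_iY_{i,u}v_{i,u}h_{i,u}$ plus the weights discarded so far, each multiplied by the value of $h$ at which it was discarded. Averaging, sharing and discarding leave $\Sigma$ unchanged. Hence

$$\Sigma_t=\sum_ih_{i,-1}+\sum_i\int^t Y_{i,u-}v_{i,u-}\,dh_{i,u},\qquad E\Sigma_t=\mu .$$

The same identity holds with $h^2$ in place of $h$. Since $h^2\le h$ and $h^2-[h]$ is a martingale, it gives $E\sum_i\int Y_{i,u-}v_{i,u-}\,d[h_i]_u\le\mu$. The integrals are orthogonal and $v_i\le v_*$, so

$$\operatorname{var}\Sigma_t\le(1+v_*)\mu . \tag{D1}$$

Let $N_s$ be the number of uncensored individuals in $s$ at time $t$, and let $\Gamma_s\le\Sigma_t$ be their total weight. A censoring in $s$ discards weight only if $\Gamma_s>v_*(N_s-1)$, and it then discards at most $\Gamma_s/N_s$. The expected rate of discarding in $s$ is therefore at most $\bar\lambda(t,s)$ times

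$$E\big[\Gamma_s1\{\Gamma_s>v_*(N_s-1)\}\big]\le E\big[\Sigma_t1\{\Sigma_t>2\mu\}\big]+2\mu\operatorname{pr}(N_s<1+\delta'\mu/4).$$

On $\{\Sigma_t>2\mu\}$ we have $\Sigma_t\le2(\Sigma_t-\mu)^2/\mu$. By (D1), the first term is at most $2(1+v_*)$.

The count $N_s$ is binomial with mean at least $\delta'\mu$. If $\delta'\mu\ge4$, Chebyshev's inequality bounds the second term by $8/\delta'$. If $\delta'\mu<4$, the same bound is immediate. Summing over states and integrating over time, the expected total discarded weight is $\lesssim K$.

Now apply the same identity and (D1) with $\eta_i$ in place of $h_i$. The resulting $\Sigma_{t_0}$ has mean $n\psi$ and variance $\lesssim n$. It differs from $n\tilde\psi$ by at most the discarded weight. ∎

## Appendix E. The Aalen–Johansen estimator

### E.1. The law

Take $\pi=1$, and fix an integer $N>2$ to be chosen below. The baseline covariates are a group $l\in\{0,\dots,J\}$ and an independent label, uniform on $\{1,\dots,N\}$. Group $l$ has probability $g_l=g_0\delta^l$, where $g_0\ge1-\delta$.

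There are holding states $h_0,\dots,h_J$, mixing states $1,\dots,N$, one waiting state and two absorbing states. Thus $K=J+N+4$. Group 0 starts in $h_0$, and all other groups start in the waiting state.

The process runs in rounds $l=0,\dots,J-1$. At the start of round $l$, group $l$ is in $h_l$. During a first time interval, everyone in $h_l$ is censored with probability $1-\delta$, at a constant hazard.

The clock is then restarted. Call the members of group $l$ with label $i$ *row* $i$, and the members of group $l+1$ with label $k$ *column* $k$. For all $1\le i,k\le N$, row $i$ and column $k$ occupy mixing state $i$ together during $[i+k,\ i+k+1)$. After its last meeting, each row moves to the waiting state and each column moves to $h_{l+1}$.

After the last round, at time $t_0$, everyone is absorbed by an independent fair coin. So $\eta_t=1/2$ for $t<t_0$, and $\lambda_t$ is a function of $(t,Z_t)$. Each individual and each state faces censoring at most once. Conditions (O), (G), (P) and (E) therefore hold.

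### E.2. Proof of Theorem 4

In round $l$, each row and each column contains an expected $ng_{l+1}/N$ uncensored individuals. The Aalen–Johansen estimator computes the occupation probabilities of the Markov chain whose transition probabilities are the observed proportions. Consider first the chain with the limiting proportions.

This chain leaves $h_l$ through a uniformly chosen row $i$. At each meeting it follows the row or the column with probability $1/2$ each. Let $\zeta$ be the number of column steps before the $N$th row step in a sequence of fair coin tosses. Then $E\zeta=N$ and $\operatorname{var}\zeta=2N$.

The chain crosses the grid to $h_{l+1}$ unless $\zeta\le N-i$. Averaged over $i$, this exception has probability

$$N^{-1}E(N-\zeta)_+\le(2/N)^{1/2}.$$

Now fix $\epsilon\in(0,1)$. Let $\mathcal B$ be the event that the initial count in $h_0$, and all uncensored row and column counts, are within a factor $1\pm\epsilon$ of their means. Chebyshev's inequality and a geometric sum bound the probability of its complement by a constant times $(n\delta^J)^{-1}$. The constant depends only on $(N,\epsilon,\delta)$. Hence $\operatorname{pr}(\mathcal B)\ge1/2$ for $n\ge c_2\delta^{-J}$.

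The empirical probability of a route from $h_l$ through the grid to $h_{l+1}$ is a product of at most $2N+1$ ratios of counts. On $\mathcal B$, each ratio is at least $(1-\epsilon)/(1+\epsilon)$ times its limit. Each round therefore passes on at least the fraction

$$\tau=\big\{1-(2/N)^{1/2}\big\}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{2N+1}$$

of the estimated probability of $h_l$. Choose $N$ large and then $\epsilon$ small, so that $\tau\ge\delta^\gamma$.

On $\mathcal B$, just before $t_0$, state $h_J$ has estimated probability $\hat p\ge(1-\epsilon)g_0\delta^{\gamma J}$. It contains $n_J$ individuals, where $1\le n_J\le(1+\epsilon)ng_0\delta^J$.

Condition on everything except the final coins of these individuals. Then $\hat\psi_{AJ}-\psi$ is a constant plus $\hat p$ times the centred average of $n_J$ fair coins. This average is symmetric, and its mean absolute value is at least $(8n_J)^{-1/2}$ by Khintchine's inequality. Consequently,

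$$E|\hat\psi_{AJ}-\psi|\ge E\big\{1_{\mathcal B}\,\hat p\,(8n_J)^{-1/2}\big\}\ge c_1\,\delta^{\gamma J-J/2}\,n^{-1/2}.$$

For the last assertion, take the largest $J$ with $c_2\delta^{-J}\le n$. ∎
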